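\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\rnd}{\operatorname{rnd}}
\newcommand{\CT}{\operatorname{CT}}
\newcommand{\Eopt}{E_{\mathrm{opt}}}
\newcommand{\Enew}{E_{\mathrm{new}}}

\title{Sharp Error Bounds and Optimal Error-Correction Tables\\ for Logarithmic Number Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Addition and subtraction in a logarithmic number system (LNS) are often computed by error-corrected interpolation, which uses four tables and two multiplications. Nguyen, Solovyev and Gopalakrishnan bounded the error of this technique. We improve their bound and determine the least error attainable with any table contents. Let $\Delta\le1/4$ and $\delta\le\Delta/4$ be the spacings of the main tables and of the correction table. We give explicit tables whose interpolation error is less than a quarter of the earlier bound, and whose rounding term is also smaller. For $\delta\ge\Delta^2/8$, their interpolation error is exactly the least possible. For finer correction tables, we find the least error up to a factor $1+O(\Delta)$. As $\Delta$ and $\delta/\Delta^2$ tend to zero, it is about $19.9$ times below the earlier bound for addition and $34.8$ times below it for subtraction. We also find the exact interpolation error of the standard tables for $\delta\ge\Delta^2/2$. Finally, we bound the error of co-transformation independently of its depth, provided that its spacings decrease geometrically and are large enough compared with the errors.
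\end{abstract}

\section{Introduction}

A logarithmic number system stores the logarithm of a number in fixed point. Multiplication and division are then cheap and exact, and both the cost and the error of the arithmetic lie in addition and subtraction. These operations need the functions
\[
\Phi^+(x)=\log_2(1+2^x),\qquad \Phi^-(x)=\log_2(1-2^x).
\]
The European Logarithmic Microprocessor~\cite{AEM,ELM} evaluates them by linear interpolation followed by a tabulated \emph{error correction}. Near the singularity of $\Phi^-$ it first applies a \emph{co-transformation}.

Nguyen, Solovyev and Gopalakrishnan~\cite{NSG} gave rigorous bounds for these techniques. For error correction, their Theorem~6.8 is the bound
\begin{equation}\label{eq:old}
E_M(Q_R+Q_I)+(4+\Delta+E_M)\epsilon .
\end{equation}
Here $\epsilon$ is the machine epsilon and $E_M$ is the error of plain Taylor interpolation. The term $Q_R$ accounts for sharing one correction table among all segments, and $Q_I$ for truncating its index. A designer who sizes tables by \eqref{eq:old} will want to know whether both terms are needed, and whether other table contents would do better.

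\paragraph{Problem statement}
Write $x=i-r$, where $i$ is a multiple of $\Delta$ and $0\le r<\Delta$, and let $k=\lfloor r/\delta\rfloor$. Apart from rounding, the error-correction datapath computes
\begin{equation}\label{eq:path}
\hat\Phi(x)=A(i)-rB(i)+C(i)P(k).
\end{equation}
Its \emph{interpolation error} is $\sup_x|\Phi(x)-\hat\Phi(x)|$, over real $x\le0$ for $\Phi^+$ and over real $x\le-1$ for $\Phi^-$. We ask for the infimum $\Eopt$ of this error over all tables $A,B,C,P$. Throughout, $1/\Delta$ and $n=\Delta/\delta$ are integers, both at least $4$.

\paragraph{Key results}
\begin{itemize}
\item \emph{Standard tables} (Theorem~\ref{thm:std}). For $\delta\ge\Delta^2/2$ we find the interpolation error exactly, and the term $E_MQ_R$ can be deleted from \eqref{eq:old}. Every error-correction test case in \cite[Section~8.1]{NSG} lies in this range.

\item \emph{New tables} (Theorem~\ref{thm:main}, the main result). With explicit tables of the same lengths, \eqref{eq:old} is replaced by
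\[
\Enew+(3+3\Delta)\epsilon,\qquad\text{where}\quad \Enew<\tfrac14E_M(Q_R+Q_I).
\]
The quantity $\Enew$ has a closed form, and $\Enew=\Eopt$ when $\delta\ge\Delta^2/8$.

\item \emph{Fine correction tables} (Theorem~\ref{thm:fine}). For $\delta\le\Delta^2$ we determine $\Eopt$ up to a factor $1+O(\Delta)$, uniformly in $\delta$. With the previous result, this covers every $\delta$.

\item \emph{Co-transformation} (Theorem~\ref{thm:ct}). Let $E$ and $\eta$ be the interpolation and rounding bounds of the interpolator. For two levels, the bound of \cite[Theorem~7.2]{NSG} is $2E+2\eta+5\epsilon$ to first order. For the standard and the new tables, and any number of levels, we prove the bound
\[
(1+4\Gamma)E+(2+\Gamma)\eta+(3+2\Gamma)\epsilon
\]
under explicit lower bounds on the last two spacings. Here $\Gamma$ is small when consecutive spacings have a small ratio.
\end{itemize}

\paragraph{Organization}
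Sections~\ref{sec:rel} and~\ref{sec:bg} cover earlier work and notation, and Section~\ref{sec:over} outlines the arguments. The proofs occupy Sections~\ref{sec:std}--\ref{sec:ct}. Section~\ref{sec:size} compares the sizes of the bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}

\paragraph{European Logarithmic Microprocessor}
Error correction is due to Coleman et al.~\cite{AEM,ELM}, and the co-transformation studied here to Coleman~\cite{Col}. Applying it repeatedly is also known; see Che Ismail~\cite{Ism}, who considers modified interpolators as well. Vouzis, Collange and Arnold~\cite{VCA} survey other co-transformations.

\paragraph{Rigorous LNS analysis}
The closest work is \cite{NSG}, whose rounding model we use. A conference version with Arnold~\cite{NSAG} adds Lean proofs. As we recall it, that version has bounds of the same form and imposes lower bounds on the co-transformation spacings similar to ours. We could not consult it, so our comparisons refer to the arXiv text. Arnold, Bailey and Cowles~\cite{ABC} verified an LNS with a complete addition table, which involves no interpolation.

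\paragraph{Bipartite tables}
In a bipartite approximation, several consecutive cells share a slope, and each cell has its own stored value. De Dinechin and Tisserand~\cite{DT} obtained the best shared slope and its error by balancing the first and last cells. The slope $\beta$ and the number $L$ in Section~\ref{sec:main}, and the four-point argument for the lower bound $L$, are theirs, specialized to $\Phi$.

\paragraph{Comparison}
A bipartite table stores one value for every pair $(i,k)$, whereas \eqref{eq:path} has only $A(i)+C(i)P(k)$. We prove that this restriction costs nothing in worst-case error when $\delta\ge\Delta^2/8$, and we compute its asymptotic cost otherwise. We know of no earlier optimality result for \eqref{eq:path}.

\section{Background, Notations}\label{sec:bg}

\paragraph{The two functions}
Let $\lambda=\ln2$ and $\Phi(x)=\log_2(1+\sigma2^x)$ with $\sigma=\pm1$. The curvature
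$\phi(x)=\sigma\Phi''(x)=\lambda2^x/(1+\sigma2^x)^2$
is positive and increasing on the domain $x\le i_*$. We use the following constants.
\[
\begin{array}{c|ccccc}
 &\sigma&i_*&s_*=\Phi'(i_*)&\phi_*=\phi(i_*)&S=\text{range of }\Phi'\\\hline
\Phi^+&1&0&1/2&\lambda/4&(0,1/2]\\
\Phi^-&-1&-1&-1&2\lambda&[-1,0)
\end{array}
\]
With $a(s)=\lambda|s|(1-s)$ we have $\phi=a(\Phi')$ and $\phi'=\lambda(1-2\Phi')\phi$.

\paragraph{Segments and cells}
\emph{Segment} $i$ is the interval $(i-\Delta,i]$. Its \emph{cell} $k$, for $0\le k<n$, is given by $k\delta\le r<(k+1)\delta$. (Our $\delta$ is the $\Delta_P$ of \cite{NSG}.) Put $s_i=\Phi'(i)$ and $w=w(r)=1-2^{-r}$. The Taylor remainder and its derivatives are
\begin{equation}\label{eq:f}
f_i(r)=\sigma\bigl(\Phi(i-r)-\Phi(i)+r\Phi'(i)\bigr),\quad
f_i'(r)=\frac{a(s_i)}{\lambda}\,\frac{w}{1-s_iw},\quad
f_i''(r)=\phi(i-r).
\end{equation}
Thus $f_i$ is increasing and convex, and $f_i'$ is concave. Write $f=f_{i_*}$ and $E_M=f(\Delta)$; then $f_i\le f$. On $[0,\Delta]$ we have $\psi\le f''\le\phi_*$, where $\psi=\phi(i_*-\Delta)$. Since $\Delta\le1/4$, the ratio $\chi=\phi_*/\psi$ satisfies
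\begin{equation}\label{eq:chi}
\chi=\cosh^2(\lambda\Delta/2)\le1.008\ \text{ for }\Phi^+,\qquad
\chi=2^\Delta(2-2^{-\Delta})^2\le1.6\ \text{ for }\Phi^-.
\end{equation}
We also use, for $0\le v\le1/4$,
\begin{equation}\label{eq:num}
0.918\lambda v\le w(v)\le\lambda v,\qquad w(v)\le0.16,\qquad 2^v-1\le0.76v.
\end{equation}

\paragraph{Standard tables}
Let $Q_i=f_i/f_i(\Delta)$, and fix a reference segment $c\le i_*$. The standard tables are
\[
A(i)=\Phi(i),\quad B(i)=\Phi'(i),\quad C(i)=\sigma f_i(\Delta),\quad P(k)=Q_c(k\delta).
\]
By \eqref{eq:f}, $Q_i(r)$ tends to $Q_{-\infty}(r)=\int_0^rw\big/\int_0^\Delta w$ as $i\to-\infty$. The constants in \eqref{eq:old} are
\[
Q_R=\max_{0\le r\le\Delta}|Q_{-\infty}(r)-Q_{i_*}(r)|,\qquad
Q_I=\sup_{i\le i_*}\bigl(1-Q_i(\Delta-\delta)\bigr).
\]

\paragraph{Error analysis conventions}
The fixed-point numbers are the multiples of some $u\le2\epsilon$, and they include $\delta$. The rounding $\rnd$ is monotone, fixes these numbers, and has error at most $\epsilon$. A bar denotes a rounded table. Additions are exact and nothing overflows. The implemented form of \eqref{eq:path} is
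\begin{equation}\label{eq:impl}
\tilde\Phi(x)=\bar A(i)-\rnd\bigl(r\bar B(i)\bigr)+\rnd\bigl(\bar C(i)\bar P(k)\bigr).
\end{equation}

\section{High Level Overview of the Error Analysis}\label{sec:over}

\paragraph{Standard tables}
The indexing error is largest at the end of a segment, where all the ratios $Q_i$ equal $1$. Unless $\delta$ is very small, moving inward reduces the indexing error faster than it creates ratio error.

\paragraph{New tables}
We fit $P$ to the most curved segment. Every other segment is a smaller multiple of that one, plus an affine function, plus a residual that vanishes at both ends. The residual fits into the slack left by the smaller multiple and by the interior cells.

\paragraph{Fine correction tables}
When $\delta$ is of order $\Delta^2$ or less, the cubic terms of different segments compete for the one table $P$. Comparing any segment with the most curved one gives a lower bound. A single $P$ attains the largest of these bounds, to leading order, on all segments at once.

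\paragraph{Co-transformation}
Each level multiplies the inherited error by at most a ratio of values of $1-2^x$. These ratios telescope, so deep levels contribute little.

\section{Exact error of the standard error correction technique}\label{sec:std}

Lemma~\ref{lem:std} treats the ratio error and the indexing error together.

\begin{lemma}\label{lem:std}
Let $\delta\ge\Delta^2/2$ and $J=1-Q_c(\Delta-\delta)$. Then $|Q_i(r)-Q_c(k\delta)|\le J$ for all $i\le i_*$ and all $r$ in cell $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:f}, $R=Q_i'/Q_c'$ is a constant multiple of $(1-s_cw)/(1-s_iw)$. It is therefore monotone, and
\[
|(\ln R)'|=\frac{\lambda(1-w)|s_i-s_c|}{(1-s_iw)(1-s_cw)}\le\lambda,
\]
because $|s_i-s_c|\le1$ and the denominator is at least $(1-w/2)^2\ge1-w$. Since $\int_0^\Delta RQ_c'=\int_0^\Delta Q_c'=1$, the function $R$ takes the value $1$. Hence $|R-1|\le2^\Delta-1$, and
\[
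Q_c(k\delta)-Q_i(r)\le Q_c(r)-Q_i(r)\le\frac12\int_0^\Delta|R-1|Q_c'\le\frac\Delta2\le\frac\delta\Delta\le J.
\]
The last step uses the convexity of $Q_c$.

For the other direction it suffices to show that $Q_i(v)-Q_c(v-\delta)\le J$ on $[\delta,\Delta]$, and to take $v=(k+1)\delta$. If $R$ is nondecreasing, then $Q_i\le Q_c$ and this follows from convexity.

Suppose that $R$ is decreasing. As $Q_c'$ increases, Chebyshev's integral inequality gives
\[
1\le R(\Delta)\int_0^\Delta2^{\Delta-v}Q_c'(v)\,dv\le R(\Delta)\frac{2^\Delta-1}{\lambda\Delta}.
\]
So $R\ge R(\Delta)\ge1-\lambda\Delta/2$. By \eqref{eq:f} and \eqref{eq:num},
\[
\frac{Q_c''(v)}{Q_c'(v)}=\frac{\lambda}{(2^v-1)(1-s_cw(v))}\ge\frac\lambda\Delta .
\]
The concavity of $Q_c'$ now gives
\[
Q_c'(v-\delta)\le Q_c'(v)-\delta Q_c''(v)\le(1-\lambda\Delta/2)Q_c'(v)\le Q_i'(v).
\]
Thus $Q_i(v)-Q_c(v-\delta)$ is nondecreasing, and its value at $v=\Delta$ is $J$.
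\end{proof}

\begin{framed}
\begin{theorem}\label{thm:std}
Let $\delta\ge\Delta^2/2$. For every reference segment $c$, the interpolation error of the standard tables is exactly $E_MJ$, where $J=1-Q_c(\Delta-\delta)\le Q_I$. In fixed point,
\[
|\Phi(x)-\tilde\Phi(x)|\le E_MJ+(4+\Delta+E_M)\epsilon .
\]
\end{theorem}
\end{framed}

\begin{proof}
We have $|\Phi(x)-\hat\Phi(x)|=f_i(\Delta)|Q_i(r)-Q_c(k\delta)|\le E_MJ$, with equality in the limit $i=i_*$, $r\to\Delta$. For any tables, comparing \eqref{eq:path} with \eqref{eq:impl} term by term gives
\begin{equation}\label{eq:round}
|\hat\Phi(x)-\tilde\Phi(x)|\le\bigl(3+\Delta+|C(i)|+|\bar P(k)|\bigr)\epsilon .
\end{equation}
Here $|C|\le E_M$ and $|\bar P|\le1$.
\end{proof}

\section{Optimal tables for the error correction technique}\label{sec:main}

Define
\[
L=\frac{f(\Delta)-f(\Delta-\delta)-f(\delta)}4,\quad
\beta=\frac{f(\Delta)-f(\Delta-\delta)+f(\delta)}{2\delta},\quad
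g(r)=f(r)-\beta r.
\]
Let $[g_k-o_k,\,g_k+o_k]$ be the range of $g$ on the closure of cell $k$. Put
\[
\rho_i=\frac{f_i''}{f''},\quad \gamma_i=\rho_i(\Delta/2)\in(0,1],\quad
\mu_i=\frac{f_i(\Delta)-\gamma_if(\Delta)}\Delta,\quad
h_i(r)=f_i(r)-\gamma_if(r)-\mu_ir .
\]
The new tables are
\begin{equation}\label{eq:new}
A(i)=\Phi(i),\quad B(i)=\Phi'(i)-\sigma(\mu_i+\gamma_i\beta),\quad
C(i)=\sigma\gamma_i\Delta,\quad P(k)=g_k/\Delta .
\end{equation}
Substitution gives $\sigma(\Phi-\hat\Phi)=\gamma_i(g(r)-g_k)+h_i(r)$, so
\begin{equation}\label{eq:split}
|\Phi(x)-\hat\Phi(x)|\le\gamma_io_k+|h_i(r)|.
\end{equation}
Lemma~\ref{lem:osc} bounds the first term. Lemmas~\ref{lem:rho} and~\ref{lem:h} bound the second.

\begin{lemma}\label{lem:osc}
We have $L\ge(n-1)\psi\delta^2/4$. If $g$ is monotone on cell $k$, then $o_k\le L-j\psi\delta^2/2$, where $j=\min(k,n-1-k)$. Otherwise $o_k\le0.54L$.
\end{lemma}

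\begin{proof}
The increments $I_k=g((k+1)\delta)-g(k\delta)$ satisfy $I_0=-2L$, $I_{n-1}=2L$ and $I_{k+1}-I_k\ge\psi\delta^2$. This gives the bound on $L$, and also $|I_k|\le2L-j\psi\delta^2$. On a monotone cell, $o_k=|I_k|/2$. On any other cell $g'$ has a zero, so $o_k\le\phi_*\delta^2/4\le\chi L/(n-1)\le0.54L$.
\end{proof}

\begin{lemma}\label{lem:rho}
The function $\rho_i$ is monotone, and $K_i=\max_{[0,\Delta]}|\rho_i'|$ satisfies
\[
K_i\le0.267,\qquad K_i\chi\Delta\le1.2(1-\gamma_i).
\]
For $\Phi^-$ we also have $\rho_i\le q$ and $K_i\le0.42q$, where $q=2^{i-i_*}$.
\end{lemma}

\begin{proof}
With $q=2^{i-i_*}$ and $z=2^{i_*-r}$,
\[
\rho_i=\frac{q(1+\sigma z)^2}{(1+\sigma qz)^2},\qquad
\rho_i'=-2\sigma\lambda q(1-q)\frac{z(1+\sigma z)}{(1+\sigma qz)^3}.
\]
The last fraction increases with $z\le2^{i_*}$. This is clear for $\sigma=-1$. For $\sigma=1$, its logarithmic derivative is at least $1/z-2/(1+z)\ge0$. So the maximum is at $r=0$:
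\[
K_i=\frac{4\lambda q(1-q)}{(1+q)^3}\ \text{ for }\Phi^+,\qquad
K_i=\frac{4\lambda q(1-q)}{(2-q)^3}\ \text{ for }\Phi^-.
\]
These equal $\lambda y(1-y^2)$ with $y=(1-q)/(1+q)$ and $y=q/(2-q)$, respectively. Hence $K_i\le2\lambda/(3\sqrt3)<0.267$.

For $\Phi^-$, the formulas give $\rho_i\le q$ and $K_i\le16\lambda q/27\le0.42q$. They also give $K_i\le4\lambda(1-q)\le4\lambda(1-\gamma_i)$, and $4\lambda\chi\Delta\le1.2$.

For $\Phi^+$ we may assume $q\le2^{-\Delta}$, since $K_{i_*}=0$. The identity $1-\rho_i=(1-q)(1-qz^2)/(1+qz)^2$ at $z^2=2^{-\Delta}$ yields
\[
\frac{K_i}{1-\gamma_i}\le\frac{4\lambda q}{(1+q)(1-q2^{-\Delta})}
\le\frac{4\lambda}{(1+2^{-\Delta})(2^\Delta-2^{-\Delta})}
\le\frac{2}{(1+2^{-\Delta})\Delta}\le\frac{1.09}\Delta .
\]
Now use \eqref{eq:chi}.
\end{proof}

\begin{lemma}\label{lem:h}
With $\tau=r/\Delta$,
\[
|h_i(r)|\le K_i\phi_*\Delta^3\min\Bigl(\frac{5\tau}{48},\ \frac{5(1-\tau)}{48},\ \frac1{75}\Bigr).
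\]
\end{lemma}

\begin{proof}
Since $h_i(0)=h_i(\Delta)=0$,
\[
h_i(r)=-\Delta^2\int_0^1\bigl(\min(\tau,v)-\tau v\bigr)h_i''(v\Delta)\,dv .
\]
The kernel is nonnegative. The function $h_i''=(\rho_i-\gamma_i)f''$ has opposite signs on the two halves of the interval, and $|h_i''(v\Delta)|\le K_i\phi_*\Delta|v-1/2|$. So $|h_i(r)|$ is at most the larger of the contributions of the two halves, and hence at most $K_i\phi_*\Delta^3\max(b(\tau),b(1-\tau))$, where
\[
b(\tau)=\int_0^{1/2}\bigl(\min(\tau,v)-\tau v\bigr)\bigl(\tfrac12-v\bigr)dv=
\begin{cases}\frac{5\tau}{48}-\frac{\tau^2}4+\frac{\tau^3}6,&\tau\le\frac12,\\[2pt]
\frac{1-\tau}{48},&\tau\ge\frac12.\end{cases}
\]
The function $b$ is concave, vanishes at $0$ and $1$, and has end slopes $5/48$ and $-1/48$. Its maximum is at $\tau=(1-1/\sqrt6)/2$ and equals $0.01325\ldots<1/75$.
\end{proof}

Lemma~\ref{lem:cmp} allows a comparison with \eqref{eq:old} for all parameter values.

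\begin{lemma}\label{lem:cmp}
We have $E_MQ_I>4L$ and $E_MQ_R\ge\phi_*\Delta^3/70$. Moreover,
$E_MQ_R=\frac4{81}\lambda|s_*|\phi_*\Delta^3(1+O(\Delta))$.
\end{lemma}

\begin{proof}
First, $E_MQ_I\ge f(\Delta)-f(\Delta-\delta)>4L$. Next, \eqref{eq:f} gives
\[
w(v)f'(y)-f'(v)w(y)=s_*w(v)w(y)\bigl(f'(y)-f'(v)\bigr).
\]
Integrating over $0<v<r<y<\Delta$, we obtain
\[
E_M|Q_{-\infty}(r)-Q_{i_*}(r)|\int_0^\Delta w
=|s_*|\int_0^r\!\!\int_r^\Delta w(v)w(y)\bigl(f'(y)-f'(v)\bigr)\,dy\,dv .
\]
The integral of $vy(y-v)$ over this region is $r^2\Delta^2(\Delta-r)/6$, whose maximum is $2\Delta^5/81$. By \eqref{eq:num}, $f''\ge\psi$ and $|s_*|/\chi\ge0.496$,
\[
E_MQ_R\ge\tfrac4{81}\cdot0.918^2\cdot0.496\,\lambda\phi_*\Delta^3
>0.0143\,\phi_*\Delta^3>\phi_*\Delta^3/70 .
\]
The asymptotic formula follows from the same identity, since $w(v)/(\lambda v)$ and $f''/\phi_*$ are $1+O(\Delta)$.
\end{proof}

\begin{framed}
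\begin{theorem}\label{thm:main}
Let $\Enew=L$ if $\delta\ge\Delta^2/8$, and $\Enew=L+\phi_*\Delta^3/280$ otherwise.
\begin{enumerate}
\item[(a)] The tables \eqref{eq:new} have interpolation error at most $\Enew$, and
\[
|\Phi(x)-\tilde\Phi(x)|\le\Enew+(3+3\Delta)\epsilon,\qquad \Enew<\tfrac14E_M(Q_R+Q_I).
\]
\item[(b)] Every approximation $T(i,k)-rB(i)$, with an arbitrary two-index table $T$, has interpolation error at least $L$. In particular,
\[
\Eopt=L\qquad\text{whenever }\delta\ge\Delta^2/8 .
\]
\item[(c)] For any tables, \eqref{eq:impl} has error at least $L-(1+\Delta)\epsilon$ at some fixed-point input.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{proof}
(a) By \eqref{eq:split} and Lemmas~\ref{lem:osc}--\ref{lem:h}, for every $\delta$,
\begin{equation}\label{eq:local}
|\Phi(x)-\hat\Phi(x)|\le\gamma_iL+K_i\phi_*\Delta^3/75\le L+\phi_*\Delta^3/280 .
\end{equation}
Now let $\delta\ge\Delta^2/8$. Then $L\ge\frac3{16}\psi\Delta\delta\ge\phi_*\Delta^3/75$, so $|h_i|\le0.267L$. On a cell where $g$ is not monotone, \eqref{eq:split} is at most $0.54L+0.267L<L$.

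Consider a monotone cell $k$, with $j=\min(k,n-1-k)$. There $\min(\tau,1-\tau)\le(j+1)/n$. As $\frac1{75}\le\frac5{48}\cdot\frac17$, Lemma~\ref{lem:h} gives
\[
|h_i(r)|\le\frac{\psi\delta^2}2\,\theta\min\Bigl(j+1,\frac n7\Bigr),\qquad
\theta=\frac5{24}K_i\chi\frac{\Delta^2}\delta .
\]
The two bounds of Lemma~\ref{lem:rho} give $\theta\le1$ and $\theta\le(1-\gamma_i)n/4$. Put $j'=\min(j,\max(0,n/7-1))$. Then $j'\le j$ and $j'+n/4\le(n-1)/2$, so
\[
\theta\min\Bigl(j+1,\frac n7\Bigr)\le\theta(j'+1)\le j'+(1-\gamma_i)\frac n4
\le\gamma_ij+(1-\gamma_i)\frac{n-1}2 .
\]
With Lemma~\ref{lem:osc}, this yields
\[
\gamma_io_k+|h_i(r)|\le\gamma_iL+(1-\gamma_i)\frac{(n-1)\psi\delta^2}4\le L .
\]

For the rounding term, note that $g(0)=0$ and that $g'$ has a zero in $[0,\Delta]$. Hence $|g|\le\phi_*\Delta^2/2\le\Delta^2$. So $|P|\le\Delta$, and $|\bar P|\le\Delta$ because $\Delta$ is a fixed-point number. Also $|C|\le\Delta$. Now apply \eqref{eq:round}. The comparison with \eqref{eq:old} follows from Lemma~\ref{lem:cmp}.

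(b) Let $e(r)$ be $\sigma$ times the error on segment $i_*$. In the following combination, where minus signs denote left limits, both $T$ and the linear terms cancel:
\[
\bigl[e(\Delta^-)-e(\Delta-\delta)\bigr]-\bigl[e(\delta^-)-e(0)\bigr]=4L .
\]
One of the four values therefore has magnitude at least $L$.

(c) Use the same combination at the inputs $r=\Delta-u$, $\Delta-\delta$, $\delta-u$, $0$. The first and third terms of \eqref{eq:impl} cancel exactly, and the second cancels up to $4\epsilon$. The combination is thus at least
\[
f(\Delta-u)-f(\Delta-\delta)-f(\delta-u)-4\epsilon\ge4L-u\phi_*\Delta-4\epsilon\ge4\bigl(L-(1+\Delta)\epsilon\bigr).\qedhere
\]
\end{proof}

Part (b) covers any number of correction layers $\sum_lC_l(i)P_l(k)$ with the same indices. When $\delta\ge\Delta^2/8$, layers after the first cannot reduce the interpolation error.

\section{Optimal error for fine correction tables}\label{sec:fine}

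In this section $\delta\le\Delta^2$, and all implied constants are absolute. Put $\kappa=\Delta\delta/4$ and $d(s)=\lambda|s-s_*|\Delta^3/24$, and define
\begin{equation}\label{eq:M}
M=\max_{s\in S,\ 0\le t\le1}\ \frac{\phi_*\,a(s)}{\phi_*+a(s)}
\Bigl(d(s)\,t(1-t)+\frac{4\kappa t}{1+t}\Bigr).
\end{equation}
The maximum exists because the expression tends to $0$ as $s\to0$. The ratio $M/\Delta^3$ lies between two positive constants. Lemma~\ref{lem:sel} constructs the part of the table $P$ that reconciles the cubic terms.

\begin{lemma}\label{lem:sel}
There are a function $\zeta$ on $[-1,1]$ and numbers $v(s)\in[0,2M/a(s)]$ such that the cubics $p_s(t)=v(s)t-d(s)t(1-t^2)$ satisfy
\[
|\zeta(t)+p_s(t)|\le M/a(s)-\kappa|t|\qquad(s\in S,\ |t|\le1).
\]
\end{lemma}

\begin{proof}
We treat $0\le t\le1$, and set $\zeta(t)=-\zeta(-t)$ for $t<0$. Let $m(s)=M/a(s)-\kappa$ and $m_*=m(s_*)$. Taking $(s,t)=(s_*,1)$ in \eqref{eq:M} shows that $m_*\ge0$, and $a\le\phi_*$ gives $m\ge m_*$. We must achieve $|\zeta+p_s|\le m+\kappa(1-t)$. Rearranging \eqref{eq:M} gives, for all $s$ and $t$,
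\begin{equation}\label{eq:pair}
d\,t(1-t^2)\le(m_*+m)(1+t)+2\kappa(1-t).
\end{equation}
Let $\omega=\inf_{s\ne s_*}2m(s)/d(s)$, and define
\[
v=\begin{cases}\omega d,&\text{if }\omega d<2m_*,\\ m_*+m,&\text{otherwise.}\end{cases}
\]
Since $\omega d\le2m$, in both cases
\begin{equation}\label{eq:v}
0\le v\le m_*+m,\qquad |v-\omega d|\le m-m_* .
\end{equation}

We claim that
\begin{equation}\label{eq:p}
-p_s(t)\le m_*+m+2\kappa(1-t).
\end{equation}
In the second case this is \eqref{eq:pair}. In the first case $m_*>0$. Then $m/d$ tends to infinity at both ends of $S$, so $\omega$ is attained at some point, with values $m_1,d_1$. We have $d<d_1$, because $\omega d<2m_*\le2m_1=\omega d_1$. Applying \eqref{eq:pair} at that point, with $m_*\le m_1$, gives
\[
-p_s(t)=\frac d{d_1}\bigl(d_1t(1-t^2)-2m_1t\bigr)
\le\frac d{d_1}\bigl(2m_1+2\kappa(1-t)\bigr)\le\omega d+2\kappa(1-t).
\]
This proves \eqref{eq:p}.

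Now write $p_s(t)=(v-\omega d)t-d\,t(1-t^2-\omega)$. If $1-t^2\ge\omega$, then $p_s(t)\le m-m_*$ by \eqref{eq:v}. Together with \eqref{eq:p}, this shows that $\zeta(t)=m_*+\kappa(1-t)$ works for every $s$. If $1-t^2<\omega$, then $m_*-m\le p_s(t)\le v\le m_*+m$, and $\zeta(t)=-m_*$ works for every $s$.
\end{proof}

\begin{framed}
\begin{theorem}\label{thm:fine}
Uniformly for $\delta\le\Delta^2$, we have $\Eopt=M+O(\Delta^4)=(1+O(\Delta))M$.
\end{theorem}
\end{framed}

\begin{proof}
Parametrize a segment by $r=(1+t)\Delta/2$, and let $s=\Phi'(i-\Delta/2)$ be its midpoint slope. The fourth derivative of $\Phi$ is bounded on the domain, and $s-s_*=-\sigma|s-s_*|$. Taylor's theorem therefore gives
\begin{equation}\label{eq:exp}
\sigma\Phi(i-r)=(\text{affine in }t)+a(s)\bigl(G(t)-\sigma d(s)t^3\bigr)+O(\Delta^4),
\end{equation}
where $G(t)=\Delta^2t^2/8-\lambda(1-2s_*)\Delta^3t^3/48$. The cell centers $t_k=(2k+1)/n-1$ are symmetric about $0$. On cell $k$ we have $|t-t_k|\le1/n\le\Delta$, and
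\begin{equation}\label{eq:cell}
G(t)=G(t_k)+\kappa t_k\cdot n(t-t_k)+O(\Delta^4).
\end{equation}

\emph{Upper bound.} As $p_s(t)-d(s)t^3$ is linear, we may replace $d(s)t^3$ by $p_s(t)$ in \eqref{eq:exp}. Choose $A$ and $B$ to reproduce the resulting affine part, and take $C(i)=\sigma a(s)$ and $P(k)=G(t_k)+\sigma\zeta(t_k)$. Since $a(s)|p_s'|=O(\Delta^3)$, the error on cell $k$ is at most
\[
a(s)\bigl(\kappa|t_k|+|\zeta(t_k)+p_s(t_k)|\bigr)+O(\Delta^4)\le M+O(\Delta^4).
\]

\emph{Lower bound.} We may assume that $\Delta$ is small, and need only consider tables with error $E\le M$. Let $(s^\circ,t^\circ)$ attain \eqref{eq:M}. Then $a(s^\circ)$ is bounded below, because $M/\Delta^3$ is. Take two segments, possibly equal, with midpoint slopes $s_*+O(\Delta)$ and $s^\circ+O(\Delta)$. Label them $j=0,1$, and put $\ell_0=E/\phi_*$ and $\ell_1=E/a(s^\circ)$.

By \eqref{eq:exp}, the error on segment $j$, divided by $\sigma$ times the midpoint curvature, is $e_j+O(\Delta^4)$, where
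\[
e_j(t)=\Delta^2t^2/8+\alpha_jt^3-\nu_j-b_jt-c_jP(k).
\]
Here $\nu_j,b_j,c_j$ are constants that depend on the tables. We have $\alpha_j=O(\Delta^3)$, $|\alpha_1-\alpha_0|=d(s^\circ)+O(\Delta^4)$ and $|e_j|\le\ell_j+O(\Delta^4)$. At the two ends of cell $k$, $e_j$ has the limits $e_j(t_k)\pm(\kappa t_k-b_j/n)+O(\Delta^4)$. Hence
\[
|e_j(t_k)|+|\kappa t_k-b_j/n|\le\ell_j+O(\Delta^4).
\]
Regard $e_j$ and $P$ as functions on the cell centers, and split them into even and odd parts. Averaging the last inequality over $\pm t_k$ gives
\begin{equation}\label{eq:odd}
|e_j^{\rm odd}(t_k)|\le\ell_j-\kappa|t_k|+O(\Delta^4).
\end{equation}

The even part of $e_j$ is $O(\Delta^3)$. Subtracting its values at an outermost and an innermost center gives $c_j\Pi=\Delta^2/8+O(\Delta^3)$, where $\Pi$ depends only on $P$. Therefore $c_1=(1+O(\Delta))c_0$.

Let $t'$ be a nonnegative center nearest to $t^\circ$, and let $t''=1-1/n$. The functional $\Lambda e=t''e^{\rm odd}(t')-t'e^{\rm odd}(t'')$ annihilates even functions and linear functions. Thus
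\[
\Lambda e_j=-\alpha_jt^\circ\bigl(1-(t^\circ)^2\bigr)-c_j\Lambda P+O(\Delta^4),
\]
while \eqref{eq:odd} gives $|\Lambda e_j|\le(1+t^\circ)\ell_j-2\kappa t^\circ+O(\Delta^4)$. It follows that $c_0\Lambda P=O(\Delta^3)$, and so $(c_1-c_0)\Lambda P=O(\Delta^4)$. Subtracting the identities for $j=0,1$ gives
\[
d(s^\circ)t^\circ\bigl(1-(t^\circ)^2\bigr)\le(1+t^\circ)(\ell_0+\ell_1)-4\kappa t^\circ+O(\Delta^4).
\]
By \eqref{eq:M}, this says that $E\ge M-O(\Delta^4)$.
\end{proof}

\section{Rigorous error bound of co-transformation at any depth}\label{sec:ct}

In this section $\Phi=\Phi^-$ and $V(x)=1-2^x$. Fix spacings $1=\Delta_0>\Delta_1>\dots>\Delta_N$ with $N\ge1$. Each is a fixed-point number and an integer multiple of the next. For $x\in(-1,0)$, the computed value $\CT(x)$ is defined recursively.
\begin{itemize}
\item If $x\ge-\Delta_N$, return the table entry $\bar\Phi(x)$.
\item Otherwise let $j$ be least with $x<-\Delta_j$. Let $b$ be the largest multiple of $\Delta_j$ strictly below $x$, and let $y=b-x\in[-\Delta_j,0)$. Look up $\bar\Phi(b)$ and return
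\[
\CT(x)=\bar\Phi(b)+\tilde\Phi\bigl(x-\bar\Phi(b)+\CT(y)\bigr).
\]
\end{itemize}
For $N=2$ this is the scheme of \cite{NSG}, with $(\Delta_1,\Delta_2)=(\Delta_b,\Delta_a)$ and with any remainder in $[-\Delta_a,0)$ looked up directly. Lemma~\ref{lem:decay} shows that the interpolation error decays away from $-1$, and Lemma~\ref{lem:step} analyzes one level.

\begin{lemma}\label{lem:decay}
For $x\le-1$, the bound
\begin{equation}\label{eq:H}
|\Phi(x)-\tilde\Phi(x)|\le\eta+E\min(1,4\cdot2^x)
\end{equation}
holds with the following values.
\[
\begin{array}{l|l|l}
\text{Interpolator}&E&\eta\\\hline
\text{Taylor (no correction term)}&E_M&(2+\Delta)\epsilon\\
\text{Standard tables}&E_M(Q_R+Q_I)&(4+\Delta+E_M)\epsilon\\
\text{Standard tables, }\delta\ge\Delta^2/2&E_MJ&(4+\Delta+E_M)\epsilon\\
\text{Tables \eqref{eq:new}}&\Enew&(3+3\Delta)\epsilon
\end{array}
\]
\end{lemma}

\begin{proof}
The rounding terms come from \eqref{eq:round}; the first row has no correction product. Since $q=2^{i+1}\le2^{5/4}2^x$ and $1.6\cdot2^{5/4}<4$, it suffices to bound the interpolation error on segment $i$ by $1.6qE$. Lemma~\ref{lem:rho} gives $f_i(\Delta)\le qE_M$. This settles the first row, the second by the bound $|Q_i(r)-Q_c(k\delta)|\le Q_R+Q_I$ of \cite[Lemmas~6.6 and~6.7]{NSG}, and the third by Lemma~\ref{lem:std}.

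In the last row, \eqref{eq:local} and Lemma~\ref{lem:rho} bound the error by $q(L+0.42\phi_*\Delta^3/75)$. This is at most $1.6q(L+\phi_*\Delta^3/280)$. If $\delta\ge\Delta^2/8$, it is at most $1.42qL$, because then $L\ge\phi_*\Delta^3/75$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $x<y<0$, $b=x+y$ and $\xi=x-\Phi(b)+\Phi(y)$. Then $\Phi(x)=\Phi(b)+\Phi(\xi)$. Every $\xi'\le\xi+|x|/2$ satisfies $\xi'<-1$ and
\[
2^{\xi'}\le|\Phi'(\xi')|\le V(y)/V(x).
\]
\end{lemma}

\begin{proof}
We have $V(b)=V(x)+2^xV(y)$ and $2^\xi=2^xV(y)/V(b)$. So $V(\xi)=V(x)/V(b)$, which is the first claim. Since $V(x)>V(y)$,
\[
V(b)\ge\frac{1+2^x}2\bigl(V(x)+V(y)\bigr)\ge2^{x/2}\bigl(V(x)+V(y)\bigr).
\]
Thus $2^{\xi'}\le2^{x/2}V(y)/V(b)\le V(y)/(V(x)+V(y))<1/2$. Finally, $|\Phi'(\xi')|=2^{\xi'}/(1-2^{\xi'})$.
\end{proof}

\begin{framed}
\begin{theorem}\label{thm:ct}
Suppose that the interpolator satisfies \eqref{eq:H}. Put
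\[
\Gamma=\max_{1\le j\le N}\sum_{l=j+1}^N\frac{V(-\Delta_l)}{V(-\Delta_j)},\qquad
U=(1+4\Gamma)E+(2+\Gamma)\eta+(3+2\Gamma)\epsilon .
\]
Assume that $\Delta_N\ge4\epsilon$ and, if $N\ge2$, that $\Delta_{N-1}\ge2(U+\epsilon)$. Then for every input $x\in(-1,0)$, the interpolator is called only at arguments below $-1$, and
\[
|\Phi^-(x)-\CT(x)|\le U .
\]
\end{theorem}
\end{framed}

\begin{proof}
Let $e(x)=|\Phi(x)-\CT(x)|$. We use induction on the number $m$ of recursive calls. If $m=0$, then $e(x)\le\epsilon$.

Otherwise the computed argument $\tilde\xi$ satisfies $|\tilde\xi-\xi|\le\epsilon+e(y)$. This is at most $2\epsilon$ if $j=N$, and at most $\epsilon+U$ if $j<N$. In both cases it is at most $\Delta_j/2<|x|/2$. Lemma~\ref{lem:step} therefore applies at every point between $\xi$ and $\tilde\xi$. With \eqref{eq:H} and the mean value theorem, it gives
\[
e(x)\le\epsilon+\eta+E\min\Bigl(1,\frac{4V(y)}{V(x)}\Bigr)+\frac{V(y)}{V(x)}\bigl(\epsilon+e(y)\bigr).
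\]
Let $x=x_0,x_1,\dots,x_m$ be the successive arguments of $\CT$, and let $\pi_l=V(x_l)/V(x_0)$. Unrolling the inequality, with $e(x_m)\le\epsilon$, yields
\[
e(x)\le E\Bigl(1+4\sum_{l=2}^m\pi_l\Bigr)+\eta\sum_{l=0}^{m-1}\pi_l+\epsilon\Bigl(1+2\sum_{l=1}^m\pi_l\Bigr).
\]
Here $x_0<-\Delta_j$, and $x_l\ge-\Delta_{j+l-1}$ for $l\ge1$. Hence $\pi_0=1$, $\pi_1\le1$ and $\sum_{l\ge2}\pi_l\le\Gamma$, which gives $e(x)\le U$.
\end{proof}

If $\Delta_1\le1/4$ and $\Delta_{j+1}\le\Delta_j/p$ for all $j\ge1$, where $p\ge2$, then \eqref{eq:num} gives $\Gamma\le1.1/(p-1)$ for every $N$.

\paragraph{Tightness}
Take real inputs and no rounding, and let $\Delta_N<\Delta$. For $x\in(-2\Delta_N,-\Delta_N)$, the error of $\CT$ is the interpolation error at $\xi$, and $\xi$ takes every value up to $-1-\Delta_N$. In the first and third rows of Lemma~\ref{lem:decay}, that error tends to $E$ as $\xi$ decreases to $-1-\Delta$. The same holds in the fourth row if $\delta\ge\Delta^2/8$, since $I_{n-1}=2L$ and $o_{n-1}\le L$ force $g(\Delta)-g_{n-1}=L$. In these cases the worst error of $\CT$ lies between $E$ and $(1+4\Gamma)E$.

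\section{Magnitude of the error bounds}\label{sec:size}

The figures in this section are evaluations of the formulas above, not measurements. They concern the interpolation terms only.

\paragraph{Correction tables of fixed length}
For fixed $n$ and $\Delta\to0$, we have $L\sim\phi_*\delta^2(n-1)/4$. Both $E_MJ$ and $E_M(Q_R+Q_I)$ are asymptotic to $\phi_*\delta^2(2n-1)/2$. The new tables thus gain a factor $4+2/(n-1)$, over the earlier bound and over the true error of the standard tables. With co-transformation and $\Gamma\to0$, the gain over the earlier bound doubles, and so exceeds $8$.

\paragraph{Long correction tables}
Let $\Delta\to0$ and $\delta/\Delta^2\to0$. The term with $\kappa$ in \eqref{eq:M} is then negligible, and we may take $t=1/2$. Substitute $y=1-2s$ for $\Phi^+$ and $y=-s$ for $\Phi^-$. In units of $\lambda\phi_*\Delta^3$, Lemma~\ref{lem:cmp} and Theorem~\ref{thm:fine} give the following limits.
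\[
\begin{array}{c|c|c|c}
 &E_M(Q_R+Q_I)&\Eopt&\text{ratio}\\\hline
\Phi^+&2/81&\frac1{192}\max_{0\le y\le1}\frac{y(1-y^2)}{2-y^2}\approx0.001240&19.9\\[4pt]
\Phi^-&4/81&\frac1{96}\max_{0\le y\le1}\frac{y(1-y^2)}{2+y+y^2}\approx0.001421&34.8
\end{array}
\]

\section{Concluding Remarks}\label{sec:conc}

\subsection{Contribution}
For $\Delta\le1/4$ and $\delta\le\Delta/4$, changing only the table contents brings the interpolation error below a quarter of the bound in \cite{NSG}. We determined the least possible interpolation error exactly for $\delta\ge\Delta^2/8$, and up to a factor $1+O(\Delta)$ for all smaller $\delta$. Under the hypotheses of Theorem~\ref{thm:ct}, co-transformation of any depth increases the interpolation term by a factor of at most $1+4\Gamma$.

\subsection{Future Directions}
Our exact optimality statements concern interpolation error. In fixed point, with $\delta\ge\Delta^2/8$, Theorem~\ref{thm:main} places the optimum between $L-(1+\Delta)\epsilon$ and $L+(3+3\Delta)\epsilon$. This gap matters at low precision, where the table entries should be rounded jointly. We have not optimized the thresholds $\Delta^2/2$ and $\Delta^2/8$, treated non-uniform segments, or checked the proofs mechanically.

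\end{document}
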